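# Order of Magnitude Comparisons with Shared Unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's order of magnitude calculus decides strict inequalities between formulae without repeated symbols, provided that the two sides are interpreted separately. We ask what happens when both sides refer to the same unknowns. Every polynomial inequality in positive quantities turns out to be expressible by two formulae which use only addition, multiplication and inversion, and each mention every symbol exactly once. Consequently, if two symbols have the exact values 1 and $\epsilon$, comparison is undecidable, and no effective calculus is sound and complete. If every symbol is merely known to be positive and of order one, comparison is complete for the universal theory of the reals. For these formulae in positive quantities, decidability returns if the inequality is made weak, if one unknown is not shared, or if any one of the three operations is dropped.

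## 1 Introduction

The calculus of [Wilson, 95] has a strong completeness property. If no symbol is repeated within $\varphi$ or within $\psi$, then evaluating each formula once tells us whether every possible value of $\varphi$ exceeds every possible value of $\psi$. The two formulae are interpreted separately, as are the two options in the accompanying decision theory. However, an agent comparing two options has only one set of beliefs: a probability that she knows only roughly is still the same number in both. Can the calculus be strengthened to deal completely with a shared interpretation, when each formula is still free of repetitions?

We show that this small amount of sharing is as hard as unrestricted repetition. Section 2 sets up the problem. Section 3 contains the main construction, which represents any homogeneous integer polynomial by two repetition-free formulae, without subtraction or constants.

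Section 4 gives the consequences. With the exact values 1 and $\epsilon$ available, the true comparisons are not recursively enumerable; this uses a theorem of Denef [78]. With no exact values, and all quantities positive of order one, the problem is $\forall\mathbb{R}$-complete. Section 5 shows that strictness, total sharing and all three operations are needed for undecidability.

Section 6 applies the results to the comparison of two conditional probabilities, and discusses earlier work. Decidability for arbitrary orders of magnitude with no exact values is left open (see section 7).

## 2 Shared Interpretations

### 2.1 Extended Reals and Orders of Magnitude

We recall the notation of [Wilson, 95]. The extended reals $\mathbb{R}^*$ are the field $\mathbb{R}(\epsilon)$, in which $r>s$ means that $r(x)>s(x)$ for all small enough real $x>0$. The order of vanishing of $r$ at 0 is written $\hat r$. The set $\mathbb{R}^o$ of orders of magnitude consists of the pairs $(\sigma,n)$, with $\sigma\in\{+,-,0\}$ and $n$ an integer, together with $(0,\infty)$. Their meanings are

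$$(+,n)^*=\{r: r>0,\ \hat r=n\},\qquad (-,n)^*=-(+,n)^*,\qquad (0,n)^*=\{r:\hat r\ge n\},$$

and $(0,\infty)^*=\{0\}$.

We use two facts from Theorem 1 of that paper. The order of magnitude of a sum, product or inverse of positive elements is determined by those of the elements. Also, $(0,n)^*$ is the set of differences of two elements of $(+,n)^*$.

### 2.2 Comparisons

An *expression* is built from symbols using $+$, $\times$, $-(\cdot)$ and $(\cdot)^{-1}$. A *formula* is an expression in which no symbol is repeated. A formula is *positive* if it does not use $-(\cdot)$. At positive arguments, a positive formula is defined and has a positive value.

An *instantiation* $\underline a$ assigns to each symbol either an element of $\mathbb{R}^o$, in which case the symbol is *unknown*, or a positive element of $\mathbb{Q}(\epsilon)$, in which case it is *known*. Wilson's instantiations have only unknown symbols. Known ones let us name quantities that his semantics fixes exactly, such as the probability $\epsilon$ of the calibrating event. An *interpretation* $\underline r$ of $\underline a$ gives each known symbol its stated value, and each unknown $x$ a value in $\underline a(x)^*$. The instantiation is *positive* if every unknown has sign $+$.

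A *comparison* is a triple $(\varphi,\psi,\underline a)$ of two expressions and an instantiation of their symbols. It *holds* if, for every interpretation $\underline r$, both sides are defined and

$$\varphi(\underline r)>\psi(\underline r).$$

It *holds weakly* if the same is true with $\ge$. It is *simple* if $\varphi$ and $\psi$ are positive formulae and $\underline a$ is positive. A simple comparison is *matched* if every symbol occurs in both formulae.

#### Example

Write $r\|s$ for $(r^{-1}+s^{-1})^{-1}$. Let $\varphi=(x_1+x_2)\|(x_3+x_4)$ and $\psi=(x_1\|x_3)+(x_2\|x_4)$, with every symbol instantiated as $(+,0)$. The calculus evaluates both sides to $(+,0)$ and draws no conclusion. However,

$$\varphi-\psi=\frac{(x_1x_4-x_2x_3)^2}{(x_1+x_3)(x_2+x_4)(x_1+x_2+x_3+x_4)}.$$

So this matched comparison holds weakly, which is the resistor inequality of [Lehman, 60]. Whether it holds strictly depends on the solvability of an equation, here $x_1x_4=x_2x_3$. We shall see that any polynomial equation can be made to play this role.

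## 3 Representing Polynomials by Pairs of Formulae

### 3.1 The Construction

Let $F\in\mathbb{Z}[y_1,\dots,y_n]$ be homogeneous of degree $d\ge1$, and let $K$ be the largest absolute value of its coefficients. Put $m=d+1$ and $S=y_1+\dots+y_n$. Let $k$ be the least positive multiple of $d$ for which the integer

$$C=k^{2m}m^{4m}/d^d$$

exceeds $K$. Every monomial of degree $d$ then has a positive integer coefficient in $Q=CS^d-F$. Repeating monomials according to their coefficients, write

$$Q=\sum_{\alpha\in I}M_\alpha,\qquad M_\alpha=y_{\alpha(1)}\cdots y_{\alpha(d)}.$$

Introduce new symbols $y_0$; $z_1,\dots,z_m$; $b_1,\dots,b_k$; and $u_{\alpha j},v_{\alpha j}$ for $\alpha\in I$ and $1\le j\le d$. Define

$$A=\sum_{i=1}^n\Big(y_i^{-1}\sum_{(\alpha,j):\,\alpha(j)=i}u_{\alpha j}v_{\alpha j}\Big),\qquad B=y_0^{-1}z_1\cdots z_m,$$

$$\theta_\alpha=\Big(u_{\alpha1}^{-1}+\sum_{j=1}^{d-1}(v_{\alpha j}u_{\alpha,j+1})^{-1}+v_{\alpha d}^{-1}\Big)^{-1},\qquad \Theta=\sum_{\alpha\in I}\theta_\alpha,$$

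and $h=(z_1^{-1}+\dots+z_m^{-1})^{-1}$. Finally, let

$$\varphi=(b_1+\dots+b_k)\,(A+B),$$

$$\psi=(b_1^{-1}+\dots+b_k^{-1})^{-1}\,(y_0+S)^{-1}\,h\,\Theta .$$

Each symbol occurs exactly once in $\varphi$ and exactly once in $\psi$.

The idea is that all the uses of $y_i$ in $Q$ are served by the single factor $y_i^{-1}$ in $A$. The formula $\varphi$ groups the symbols $u,v$ by variable, while $\psi$ groups them by monomial. The monomials reappear when $u,v$ are chosen to favour $\psi$ as much as possible.

**Lemma 1**

For all positive values of the symbols, in $\mathbb{R}$ or in $\mathbb{R}^*$, we have $(\varphi/\psi)^m\ge CS^d/Q$.

*Proof.* It is enough to treat real values, since we can then substitute small positive reals for $\epsilon$.

Let $A_\alpha=\sum_j u_{\alpha j}v_{\alpha j}/y_{\alpha(j)}$, so that $A=\sum_\alpha A_\alpha$. The number $m\theta_\alpha$ is the harmonic mean of $m$ numbers whose product is $\prod_j u_{\alpha j}v_{\alpha j}$. The inequalities between the harmonic, geometric and arithmetic means give

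$$(m\theta_\alpha)^m\le\prod_{j=1}^d u_{\alpha j}v_{\alpha j}=M_\alpha\prod_{j=1}^d\frac{u_{\alpha j}v_{\alpha j}}{y_{\alpha(j)}}\le M_\alpha(A_\alpha/d)^d .$$

Take $m$th roots, sum over $\alpha$, and apply Hölder's inequality with exponents $m$ and $m/d$. This gives

$$(m\Theta)^m\le Q\,(A/d)^d .$$

The inequalities between means also give

$$(mh)^m\le By_0,\qquad (A/d)^dB\le\Big(\frac{A+B}{m}\Big)^m,\qquad (S/d)^dy_0\le\Big(\frac{S+y_0}{m}\Big)^m .$$

Combining these four inequalities,

$$(m^2h\Theta)^m(S/d)^d\le Q\Big(\frac{(A+B)(S+y_0)}{m^2}\Big)^m .$$

Since $(\sum b_i)(\sum b_i^{-1})\ge k^2$, we obtain

$$\Big(\frac\varphi\psi\Big)^m\ge k^{2m}\Big(\frac{(A+B)(S+y_0)}{h\Theta}\Big)^m\ge\frac{k^{2m}m^{4m}}{d^d}\cdot\frac{S^d}{Q}.\qquad\square$$

**Theorem 1**

Let $F\in\mathbb{Z}[y_1,\dots,y_n]$ be homogeneous of degree $d\ge1$. One can construct positive formulae $\varphi,\psi$ with the same symbols, namely $y=(y_1,\dots,y_n)$ and a further tuple $w$, together with a positive integer $k$ and a tuple $\rho(y)$ of non-zero polynomials with non-negative rational coefficients, such that for all positive $y,w$ in $\mathbb{R}^*$,

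(i) $F(y)>0$ implies $\varphi(y,w)>\psi(y,w)$, and $F(y)\ge0$ implies $\varphi(y,w)\ge\psi(y,w)$;

(ii) $\varphi(y,\rho(y))-\psi(y,\rho(y))=kF(y)$.

For fixed $d$, the construction takes time polynomial in $n$ and in the largest absolute value $K$ of a coefficient of $F$.

*Proof.* Part (i) follows from Lemma 1, because $CS^d=Q+F$ and $Q>0$.

For (ii), put $c=k^2m^4/d$, so that $dc^m=C$. Let $\rho$ be the substitution

$$b_i=1,\quad y_0=S/d,\quad z_i=cS,\quad u_{\alpha j}=y_{\alpha(j)}\cdots y_{\alpha(d)},\quad v_{\alpha j}=y_{\alpha(1)}\cdots y_{\alpha(j)} .$$

Then $u_{\alpha j}v_{\alpha j}/y_{\alpha(j)}=M_\alpha$, so $A=dQ$. Each of $u_{\alpha1}$, $v_{\alpha j}u_{\alpha,j+1}$ and $v_{\alpha d}$ equals $M_\alpha$, so $\Theta=Q/m$. Also $B=CS^d$, $h=cS/m$ and $y_0+S=mS/d$. Therefore

$$\varphi=k(dQ+CS^d),\qquad \psi=\frac1k\cdot\frac{d}{mS}\cdot\frac{cS}{m}\cdot\frac Qm=kmQ,$$

and $\varphi-\psi=k(CS^d-Q)=kF$.

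For fixed $d$, minimality of $k$ gives $C=O(K+1)$, and $|I|=Q(1,\dots,1)\le(C+K)n^d$. The time bound follows. $\square$

It matters that $\rho$ consists of polynomials. Roots appear in the proof of Lemma 1, but $\mathbb{R}^*$ is not closed under taking roots, and a counterexample to a comparison must lie in $\mathbb{R}^*$.

### 3.2 Elimination of Repeated Symbols

**Lemma 2**

In Theorem 1, any positive instantiation of $y$ can be extended effectively to a positive instantiation $\underline a$ of $y,w$, with all the symbols of $w$ unknown, such that $(\varphi,\psi,\underline a)$ holds if and only if $F(y)>0$ for every interpretation of $y$. If each $y_i$ is instantiated as $(+,0)$, then so is each symbol of $w$.

*Proof.* The polynomials in $\rho$ have non-negative coefficients, so their orders of magnitude are the same at all interpretations of $y$. Instantiate $w$ with these orders of magnitude. If $F$ is always positive, the comparison holds by (i). If $F(y)\le0$ at some interpretation, then $(y,\rho(y))$ is an interpretation of $\underline a$, and it is a counterexample by (ii). $\square$

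**Theorem 2**

Any comparison, with subtraction and repeated symbols allowed, can be transformed effectively into a matched comparison which holds if and only if the original does. If the original has no known symbols, neither has the new one. Otherwise the new one has the same known symbols, and one more with value 1.

*Proof.* Replace each unknown of type $(-,n)$ by $-y$, and each of type $(0,n)$ by $y-y'$, where $y,y'$ are new unknowns of type $(+,n)$. Replace each of type $(0,\infty)$ by 0. The possible values are unchanged.

Give each subexpression of $\varphi-\psi$ a polynomial numerator and denominator, using the usual rules for fractions without cancelling. Let $N/D$ be the fraction for the whole expression, and let $\Delta$ be the product of all the denominators. By induction, the expression is defined exactly when $\Delta\ne0$, and it then has value $N/D$. So it is defined and positive exactly when the integer polynomial $G=ND\Delta^2$ is positive.

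Take $d\ge\max(1,\deg G)$ and a new symbol $y_*$, and let $F=y_*^dG(y/y_*)$. If there are known symbols, let $y_*$ be known, with value 1. If there are none, instantiate $y_*$ as $(+,0)$. In either case $y/y_*$ ranges over exactly the interpretations of $y$. Now apply Lemma 2. $\square$

Thus a method which decided matched comparisons would decide all comparisons.

## 4 Incompleteness and Hardness Results

### 4.1 Comparisons with Two Known Symbols

Denef [78] proved that there is no algorithm which, given $f\in\mathbb{Z}[t,x_1,\dots,x_l]$, decides whether $f(\epsilon,x)=0$ has a solution in $\mathbb{R}(\epsilon)$. This does not apply immediately, because an instantiation bounds the sizes of the unknowns in advance. The next lemma supplies such a bound.

**Lemma 3**

The equation $f(\epsilon,x)=0$ has a solution in $\mathbb{R}^*$ if and only if

$$f(\xi+\epsilon,x)^2+(\xi^3+\eta^3-1)^2=0$$

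has a solution with $\xi,\eta,x_1,\dots,x_l\in(0,0)^*$.

*Proof.* Given a solution $x(\epsilon)$ of the first equation, choose a real $\xi$ which is not a pole of any $x_i$, and a real $\eta$ with $\xi^3+\eta^3=1$. The functions $x_i(\xi+\epsilon)$ lie in $(0,0)^*$, and they give a solution of the second equation.

Conversely, in a solution of the second equation both squares vanish. The curve $\xi^3+\eta^3=1$ has genus one, so it has no non-constant points over $\mathbb{R}(\epsilon)$. Hence $\xi$ is real. Applying the field automorphism $\epsilon\mapsto\epsilon-\xi$ gives a solution of the first equation. $\square$

**Theorem 3**

Consider matched comparisons with exactly two known symbols, whose values are 1 and $\epsilon$. The set of those which hold is not recursively enumerable, and in particular is undecidable.

*Proof.* In the polynomial of Lemma 3, replace $\epsilon$ by a known symbol with that value. Replace each of $\xi,\eta,x_1,\dots,x_l$ by a difference of two unknowns of type $(+,0)$. Homogenise using a known symbol with value 1, and call the result $F$. It is non-negative at every interpretation, and it vanishes at some interpretation exactly when $f(\epsilon,x)=0$ is solvable. Lemma 2 therefore gives a matched comparison which holds exactly when that equation is unsolvable.

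The solvable equations are recursively enumerable. Indeed, for each bound on the degrees of the numerators and denominators of the $x_i$, solvability is a first-order statement about their real coefficients, and can be decided [Tarski, 51]. By Denef's theorem, the unsolvable equations are therefore not recursively enumerable. $\square$

This is an incompleteness result: any sound calculus with effectively checkable derivations fails to derive some of these true comparisons. Since $F\ge0$, all the comparisons in the proof hold weakly. The difficulty lies entirely in ruling out equality.

### 4.2 Comparisons with No Known Symbols

The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb{R}$ consists of their complements. A standard $\exists\mathbb{R}$-complete problem is real solvability of a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$ (see [Matoušek, 14; Schaefer *et al.*, 24]).

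**Theorem 4**

Deciding whether a matched comparison holds, when every symbol is instantiated as $(+,0)$, is $\forall\mathbb{R}$-complete.

*Proof.* Such a comparison holds if and only if $\varphi>\psi$ at all positive real points. One direction is because the positive reals lie in $(+,0)^*$, and the other follows by substituting small positive reals for $\epsilon$. Introducing a variable for the value of each subformula shows that the problem is in $\forall\mathbb{R}$.

Given a system of the above form, sum the squares of the differences between the two sides of each equation. Replace each variable by a difference of two new ones, and homogenise to degree 4. The resulting $F$ is non-negative, its coefficients are at most linear in the number of equations, and it has a positive real zero exactly when the system is solvable. Theorem 1 gives $\varphi,\psi$ in polynomial time, and $\varphi>\psi$ at all positive real points exactly when the system is unsolvable. $\square$

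This problem uses only Wilson's own formulae and instantiations. It differs from the problem solved by his Theorem 2(iii) only in that the two interpretations are identified.

## 5 Decidable Cases

### 5.1 Laurent Series and Ties

Let $L=\mathbb{R}((\epsilon))$ be the field of formal Laurent series, ordered by the sign of the leading coefficient. It contains $\mathbb{R}^*$ as a dense ordered subfield. The first-order theory of the valued field $L$, with a name for $\epsilon$, is decidable [Ax and Kochen, 66; Ershov, 65]. The ordering is definable, since $r>0$ exactly when $r\neq 0$ and one of $r$ and $\epsilon r$ is a square.

A *tie* of a comparison is an interpretation at which $\varphi=\psi$.

**Lemma 4**

If a simple comparison holds weakly, then $\partial\varphi/\partial x=\partial\psi/\partial x$ at every tie, for every unknown $x$.

*Proof.* Suppose that the difference of the derivatives is $g\ne0$. Adding $\delta$ to $x$ changes $\varphi-\psi$ to $g\delta+\delta^2e(\delta)$, where $e$ is a rational function over $\mathbb{R}^*$ with no pole at 0. For $\delta=\pm\epsilon^N$ with $N$ large, we still have an interpretation, and $\varphi-\psi$ has the sign of $g\delta$. One choice of sign gives a contradiction. $\square$

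### 5.2 Formulae without Multiplication

Let $\chi$ be a formula using only addition and inversion. A *labelling* of $\chi$ assigns a pair $(p_\tau,q_\tau)$ of positive elements to each subformula $\tau$, subject to the following linear conditions:

(a) $q_\chi=1$;

(b) if $\tau=\mu+\nu$, then $q_\tau=q_\mu=q_\nu$ and $p_\tau=p_\mu+p_\nu$;

(c) if $\tau=\mu^{-1}$, then $p_\tau=q_\mu$ and $q_\tau=p_\mu$.

Given a labelling, assign the value $p_x/q_x$ to each symbol $x$. Working up from the symbols shows that each $\tau$ then has value $p_\tau/q_\tau$. Conversely, any positive values of the symbols arise from a labelling, found by working down from $\chi$.

The derivative of $\chi$ with respect to the value of $\tau$ is $\pm q_\tau^2$. This is true for $\tau=\chi$, and is preserved in (b). In (c), the chain rule multiplies it by $-p_\tau^2/q_\tau^2$, giving $\mp q_\mu^2$. In particular,

$$\partial\chi/\partial x=\pm q_x^2. \tag{1}$$

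### 5.3 The Boundary of Undecidability

**Theorem 5**

For simple comparisons, with any number of known symbols,

(i) it is decidable whether the comparison holds weakly;

(ii) it is decidable whether it holds, provided that some unknown occurs in exactly one of the formulae;

(iii) it is decidable whether it holds, provided that one of the operations $+$, $\times$, $(\cdot)^{-1}$ is absent from both formulae.

*Proof.* The conditions $x\in\underline a(x)^*$ and $\varphi<\psi$, read in $L$, define an open set of values of the unknowns. By density, this set has a point in $\mathbb{R}^*$ exactly when it has one in $L$, and the latter is decidable. This proves (i). For the other parts, we may now assume that the comparison holds weakly, and need only decide whether there is a tie.

At positive values, a positive formula has non-zero derivative with respect to each of its symbols: each factor in the chain rule is 1, a positive value, or minus the square of a positive value. So in case (ii) there is no tie, by Lemma 4.

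Suppose that addition is absent. Then $\varphi/\psi$ is a constant times a product of integer powers of the unknowns. If there is a tie, Lemma 4 forces all the exponents to be zero, and every interpretation is a tie.

Suppose that inversion is absent. Then $\varphi-\psi$ is affine in each unknown. By Lemma 4, changing one unknown in a tie to any other permitted value gives another tie. Again, if there is a tie then every interpretation is one. In both these cases it suffices to test the interpretation which gives each unknown of type $(+,n)$ the value $\epsilon^n$.

Finally, suppose that multiplication is absent. By (ii), we may assume that every unknown occurs in both formulae. We claim that there is a tie exactly when there are labellings $(p,q)$ of $\varphi$ and $(p',q')$ of $\psi$ such that

- $p_\varphi=p'_\psi$;
- $p_x=p'_x$, $q_x=q'_x$ and $p_x/q_x\in\underline a(x)^*$, for each unknown $x$;
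- $p_x=\underline a(x)q_x$ for each known $x$ in $\varphi$, and $p'_x=\underline a(x)q'_x$ for each known $x$ in $\psi$.

Such labellings clearly give a tie. Conversely, take the labellings determined by a tie. For unknown $x$, Lemma 4 and (1) give $q_x^2=q_x'^2$. Hence $q_x=q'_x$ by positivity, and so $p_x=p'_x$. The other conditions are immediate.

The claim describes ties by linear equations over $\mathbb{Q}(\epsilon)$ together with open conditions. If the linear equations are consistent, their solutions have an affine parametrisation over $\mathbb{Q}(\epsilon)$, so the solutions in $\mathbb{R}^*$ are dense among those in $L$. Thus the whole system is solvable in $\mathbb{R}^*$ exactly when it is solvable in $L$, which is decidable. $\square$

All three operations are also needed in Theorem 4, unless $\exists\mathbb{R}=\mathrm{NP}$.

**Proposition**

For simple comparisons in which every symbol is instantiated as $(+,0)$, and one of the three operations is absent from both formulae, deciding whether the comparison holds is in coNP.

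*Proof.* As in Theorem 4, we may work over the positive reals. It is enough to show that a comparison which fails does so at a rational point of polynomial bit size. Let $n$ be the number of symbols.

Without addition, $(1,\dots,1)$ is a tie.

Without inversion, $\varphi-\psi$ is a multi-affine polynomial with coefficients in $\{0,1,-1\}$. If no coefficient is negative, the comparison fails only when this polynomial is zero, and then it fails everywhere. Otherwise, choose a monomial with coefficient $-1$. Give its symbols the value $2^{n}$, and all other symbols the value $2^{-n}$. This monomial then exceeds the sum of all the others.

Without multiplication, suppose first that the comparison holds weakly but has a tie. The system in the proof of Theorem 5 then consists of rational linear equations and positivity conditions, so it has a solution of polynomial bit size.

Suppose instead that $\varphi<\psi$ at some point. Each formula is the resistance of a series–parallel network. A sum is a series or a parallel connection, and a symbol $x$ is a resistor of resistance $x$ or $1/x$, according as it lies under an even or an odd number of inversions. Let $J$ be the set of symbols which occur in both formulae with the same parity.

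Let $i_x$ be the current through $x$ when unit current passes through the first network. Let $V_x$ be the voltage across $x$ when unit voltage is applied to the second. The powers dissipated are $\varphi$ and $1/\psi$, so the Cauchy–Schwarz inequality gives

$$\sum_{x\in J}|i_x|\,|V_x|\le(\varphi/\psi)^{1/2}<1 .$$

Decomposing the current gives a random path between the terminals of the first network which contains $x$ with probability $|i_x|$. Cutting the second network at a uniformly random potential gives a cut which contains $x$ with probability $|V_x|$. Choosing these independently shows that some path and some cut have no symbol of $J$ in common.

Put $N=n+1$. We can now choose values in $\{1/N,1,N\}$ so that the resistances on this path are $1/N$ and those in this cut are $N$. Then $\varphi\le n/N<N/n\le\psi$. $\square$

## 6 Conditional Probabilities and Preferences

### 6.1 Two Options with the Same Beliefs

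The operations of a positive formula can all be performed on odds, by combining independent events and conditioning. Let $\Omega=\{0,1\}^n$, and let $X_i$ be the event that coordinate $i$ is 1. Call an extended probability function $R$ over $\Omega$ *calibrated* if the $X_i$ are independent, $R(X_1)=1/2$ and $R(X_2)=\epsilon$. Thus $X_1$ is the toss of a fair coin, and $X_2$ is the calibrating event of [Wilson, 95, section 3].

**Theorem 6**

The following problem is undecidable. Given $n$, an order of magnitude probability function P over $\{0,1\}^n$ which is non-zero on non-empty events, and non-empty events $G,H,G',H'$, does

$$R(G|H)>R(G'|H')$$

hold for every calibrated probabilistic interpretation $R$ of P?

*Proof.* Take a comparison as in Theorem 3, with symbols $x_1,\dots,x_n$, where $x_1=1$ and $x_2=\epsilon$ are known. The automorphism $\epsilon\mapsto\epsilon/(1-\epsilon)$ of $\mathbb{R}^*$ preserves signs and orders of magnitude. So we may change the value of $x_2$ to $\epsilon/(1-\epsilon)$ without changing whether the comparison holds.

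Each interpretation $\underline r$ now determines a calibrated $R$, by $R(X_i)/R(\bar X_i)=\underline r(x_i)$. The probability of each non-empty event is obtained from these odds and 1 without subtraction, so all these $R$ interpret the same P. Conversely, P determines the orders of magnitude of the odds, so every calibrated interpretation of P arises in this way.

For each positive formula $\chi$ we define disjoint non-empty events $\chi^+,\chi^-$, depending only on the coordinates of its symbols. For $x_i$ they are $X_i,\bar X_i$. Inversion exchanges the two events. For products and sums, let

$$(\mu\times\nu)^+=\mu^+\cap\nu^+,\qquad (\mu+\nu)^+=(\mu^+\cap\nu^-)\cup(\mu^-\cap\nu^+),$$

$$(\mu\times\nu)^-=(\mu+\nu)^-=\mu^-\cap\nu^- .$$

Since $\mu$ and $\nu$ have no common symbols, their events are independent. Induction gives $R(\chi^+)/R(\chi^-)=\chi(\underline r)$. Hence

$$R(\chi^+\,|\,\chi^+\cup\chi^-)=\frac{\chi(\underline r)}{1+\chi(\underline r)},$$

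which is strictly increasing in $\chi(\underline r)$. Apply this to $\varphi$ and $\psi$. $\square$

Suppose that one option pays one utile on $G$ in a situation where $H$ is known, and another pays one utile on $G'$ where $H'$ is known. Wilson's decision theory treats the beliefs in the two situations separately. By Theorem 6, once they are required to come from a single calibrated function, no algorithm decides whether the first option is always strictly preferred.

### 6.2 Relationship with Earlier Work

Exact evaluation of formulae without repetitions goes back to interval arithmetic [Moore, 66], where computing the range of a quadratic polynomial is already NP-hard [Kreinovich *et al.*, 98]. The closest analogue of Theorem 4 that we know is Boolean: validity of an implication between two repetition-free monotone formulae is coNP-complete [Straßburger, 12].

Several probabilistic problems are known to be complete for $\exists\mathbb{R}$ or $\forall\mathbb{R}$. They include satisfiability of Boolean combinations of comparisons between conditional probabilities [Ibeling *et al.*, 23], reachability problems for parametric Markov chains [Junges *et al.*, 20], and the never-worse relation for parametric Markov decision processes [Engelen *et al.*, 23]. These allow an unknown to be used many times. When each transition has its own parameter, the never-worse relation is coNP-complete [Le Roux and Pérez, 18]. Theorem 4 obtains $\forall\mathbb{R}$-hardness from one inequality, with one occurrence of each unknown on each side.

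The undecidability in Theorem 3 comes ultimately from Denef's theorem. The new step is Theorem 1, which carries it into this very restricted language. The use of weighted means in Lemma 1 is in the tradition of geometric programming [Duffin *et al.*, 67]. Adding a multiple of $S^d$ to make coefficients positive is a familiar device (e.g., [Gopalakrishnan *et al.*, 91]). The path and cut argument in section 5.3 adapts the width–length inequality of [Duffin, 62].

## 7 Discussion

Wilson suggested extending his calculus with further elements and operations. Such extensions may well be useful, but by Theorem 3 no effective one can be sound and complete for shared unknowns once 1 and $\epsilon$ can be named. This depends on taking the extended reals to be rational functions. With Laurent series in their place every comparison would be decidable, although the hardness in Theorem 4 would remain.

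We have not settled whether comparisons with arbitrary orders of magnitude and no known symbols are decidable. Theorem 2 shows that the matched case of this question is equivalent to the general one.

Since $\rho$ has rational coefficients, the construction also applies over $\mathbb{Q}$. Squaring an integer polynomial, substituting differences and homogenising reduces the non-existence of a rational zero to the truth of $\varphi>\psi$ at all positive rational points. If the recently announced negative solution of Hilbert's tenth problem over $\mathbb{Q}$ [OpenAI, 26] is correct, that problem is undecidable too.

## References

Ax, J. and Kochen, S., 66, Diophantine problems over local fields III: Decidable fields, *Annals of Mathematics* 83.

Denef, J., 78, The Diophantine problem for polynomial rings and fields of rational functions, *Transactions of the AMS* 242, 391–399.

Duffin, R. J., 62, The extremal length of a network, *Journal of Mathematical Analysis and Applications* 5.

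Duffin, R. J., Peterson, E. L. and Zener, C., 67, *Geometric Programming*, Wiley.

Engelen, K., Pérez, G. A. and Rao, S., 23, Graph-based reductions for parametric and weighted MDPs, arXiv:2305.05739.

Ershov, Yu. L., 65, On the elementary theory of maximal normed fields, *Soviet Mathematics Doklady* 6.

Gopalakrishnan, P. S., Kanevsky, D., Nádas, A. and Nahamoo, D., 91, An inequality for rational functions with applications to some statistical estimation problems, *IEEE Transactions on Information Theory* 37.

Ibeling, D., Icard, T., Mierzewski, K. and Mossé, M., 23, Probing the quantitative–qualitative divide in probabilistic reasoning, arXiv:2307.05659.

Junges, S., Katoen, J.-P., Pérez, G. A. and Winkler, T., 20, The complexity of reachability in parametric Markov decision processes, arXiv:2009.13128.

Kreinovich, V., Lakeyev, A., Rohn, J. and Kahl, P., 98, *Computational Complexity and Feasibility of Data Processing and Interval Computations*, Kluwer.

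Lehman, A., 60, Problem 60-5: A resistor network inequality, *SIAM Review*.

Le Roux, S. and Pérez, G. A., 18, The complexity of graph-based reductions for reachability in Markov decision processes, *Proc. FoSSaCS*.

Matoušek, J., 14, Intersection graphs of segments and $\exists\mathbb{R}$, arXiv:1406.2636.

Moore, R. E., 66, *Interval Analysis*, Prentice-Hall.

OpenAI, 26, Hilbert's tenth problem over the rational numbers, preprint, github.com/openai/math.

Schaefer, M., Cardinal, J. and Miltzow, T., 24, The existential theory of the reals as a complexity class: a compendium, arXiv:2407.18006.

Straßburger, L., 12, Extension without cut, *Annals of Pure and Applied Logic* 163.

Tarski, A., 51, *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

Wilson, N., 95, An order of magnitude calculus, *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.4989.
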